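\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\nulo}{\underline{\nu}}
\newcommand{\nuhi}{\overline{\nu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{Marginal distributions of the roots in Roy's test with arbitrary covariances: an exact reduction to independent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mathbf A,\mathbf B$ be independent real central Wishart matrices of order $p$, with $m\ge p$ and $n\ge1$ degrees of freedom and arbitrary positive definite covariances. We prove that the number of eigenvalues of $(\mathbf A+\mathbf B)^{-1}\mathbf B$ above any threshold is distributed as a sum of independent Bernoulli variables, whose parameters are monotone in the threshold and in each population root. Hence there is one family of independent variables whose $k$th largest member has, for every $k$, exactly the marginal distribution of the $k$th largest root. This gives tail bounds and a Berry--Esseen bound for every root, and a monotone likelihood ratio for the number of significant roots. The results follow from a theorem on the inertia of an arbitrary quadratic form restricted to a uniformly random subspace. The Bernoulli representation is also proved for a common covariance and a noncentrality of rank one.
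\end{abstract}

\begin{keyword}
Roy's test \sep MANOVA \sep non-null distribution \sep Wishart matrices \sep order statistics \sep real-rooted polynomials \sep maximum principle
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\mathbf A\sim W_p(m,\boldsymbol\Sigma_A)$ and $\mathbf B\sim W_p(n,\boldsymbol\Sigma_B)$ be independent real central Wishart matrices, with $m\ge p$ and positive definite covariances. The matrix $(\mathbf A+\mathbf B)^{-1}\mathbf B$ has $s=\min(p,n)$ nonzero eigenvalues $\Theta_1\ge\dots\ge\Theta_s$. Their law depends on the covariances through the population roots $\delta_1,\dots,\delta_p$, the eigenvalues of $\boldsymbol\Sigma_A^{-1}\boldsymbol\Sigma_B$. For $n\ge p$ their joint density is proportional to \cite{James}
\begin{multline}\label{eq:joint}
\prod_{i}\theta_i^{\frac{n-p-1}2}(1-\theta_i)^{\frac{m-p-1}2}\prod_{i<j}(\theta_i-\theta_j)\\
\times\int_{O(p)}\det\!\big(\mathbf I-(\mathbf I-\diag(\delta)^{-1})\,\mathbf H\diag(\theta)\mathbf H^T\big)^{-\frac{m+n}2}\,d\mathbf H .
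\end{multline}
This model arises in the comparison of two covariances and in balanced multivariate analysis of variance (MANOVA) with random effects. All the marginal distributions of the roots are encoded in the count
\[
K(x)=\#\{i:\Theta_i>x\},\qquad 0<x<1,
\]
because $\Theta_k>x$ if and only if $K(x)\ge k$. With critical value $x$, Roy's test rejects when $K(x)\ge1$, and $K(x)$ is the number of roots declared significant.

In the null case the group integral in \eqref{eq:joint} is constant, and Chiani \cite{Chiani} expressed the distribution of $\Theta_1$ as a Pfaffian with recursively computable entries. In the non-null case this distribution is a hypergeometric function of matrix argument \cite{Chikuse77}. It is evaluated numerically in \cite{HTT} from the differential equations of Muirhead \cite{Muirhead70}, and approximated in \cite{JN} for alternatives of rank one.

For complex data in the null case, the roots form a determinantal process with Hermitian kernel. Thus $K(x)$ is a sum of independent Bernoulli variables \cite{HKPV}, and the classical theory of such sums applies to every root. Forrester and Lebowitz \cite{FL} pointed out that this argument covers neither real ensembles nor the non-symmetric kernels that already arise from a rank-one perturbation. Bernoulli representations, and their use for individual eigenvalues, have recently been developed for beta ensembles \cite{beta}. For the real null density such a representation can also be deduced, by discretization, from Purbhoo's theorem on totally nonnegative matrices \cite{Purbhoo}. We therefore claim no novelty in the null case. There the density is a power of the Vandermonde determinant times a product of weights, and the group integral in \eqref{eq:joint} destroys this form.

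In this paper we prove that the reduction to independent variables holds exactly for all covariances, all dimensions and all degrees of freedom $m\ge p$, $n\ge1$. We also prove that each of the independent variables increases stochastically with each population root. To our knowledge neither fact was known for general covariances. The proof does not use \eqref{eq:joint}. It rests on a maximum principle for the phase of the generating function $\E z^{K(x)}$, regarded as a function of the parameters.

We work with real central matrices until Section~\ref{sec:remarks}, which treats a noncentrality of rank one and complex data. Noncentralities of higher rank are not covered.

We write $\nu(\mathbf H)$ for the number of positive eigenvalues of a symmetric matrix $\mathbf H$, and $\mathbf Q\le\tilde{\mathbf Q}$ when $\tilde{\mathbf Q}-\mathbf Q$ is positive semidefinite. Inequalities between vectors are componentwise, and $\R_*=\R\setminus\{0\}$. A standard Gaussian matrix has independent $N(0,1)$ entries.

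\section{Exact factorization for multivariate beta matrices in the non-null case}

Our main result is as follows.

\begin{theorem}\label{th:roy}
Let $\mathbf A,\mathbf B$ be as above, with $m\ge p$ and $n\ge1$. There are numbers $1\ge\rho_1(x)\ge\dots\ge\rho_s(x)\ge0$ such that
\begin{equation}\label{eq:factor}
\E z^{K(x)}=\prod_{j=1}^s\big(1-\rho_j(x)+\rho_j(x)z\big).
\end{equation}
Each $\rho_j(x)$ is nondecreasing in every $\delta_i$. It is continuous and nonincreasing in $x$, with limit $1$ at $x=0$ and limit $0$ at $x=1$.

Consequently, let $\xi_1,\dots,\xi_s$ be independent with $\Pr\{\xi_j>x\}=\rho_j(x)$. Then, for each $k$, the root $\Theta_k$ has the same distribution as the $k$th largest of $\xi_1,\dots,\xi_s$.
\end{theorem}

In particular, Roy's statistic is distributed as $\max_j\xi_j$. The last assertion concerns the marginal laws of the roots, and not their joint law.

We derive Theorem~\ref{th:roy} from a more general statement. For a $d\times N$ standard Gaussian matrix $\mathbf Z$ and a symmetric $N\times N$ matrix $\mathbf Q$, define
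\[
G_d(z;\mathbf Q)=\E\,z^{\nu(\mathbf Z\mathbf Q\mathbf Z^T)},\qquad G_0=1 .
\]
The exponent is the positive index of the quadratic form $\mathbf Q$ on the row space of $\mathbf Z$, which is a uniformly random subspace of dimension $d$.

\begin{theorem}\label{th:inertia}
Let $1\le d\le N$. For every real symmetric $\mathbf Q$ there are numbers $1\ge\rho_1(\mathbf Q)\ge\dots\ge\rho_d(\mathbf Q)\ge0$ such that
\begin{equation}\label{eq:factorQ}
G_d(z;\mathbf Q)=\prod_{j=1}^d\big(1-\rho_j(\mathbf Q)+\rho_j(\mathbf Q)z\big).
\end{equation}
If $\mathbf Q\le\tilde{\mathbf Q}$, then $\rho_j(\mathbf Q)\le\rho_j(\tilde{\mathbf Q})$ for all $j$. If moreover $\tilde{\mathbf Q}-\mathbf Q$ has rank one, then $\rho_{j+1}(\tilde{\mathbf Q})\le\rho_j(\mathbf Q)$ for $j<d$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. Note that the map from ordered vectors $\rho\in[0,1]^d$ to the polynomials \eqref{eq:factorQ} is continuous and injective on a compact set. So these polynomials form a closed set, and $\rho$ depends continuously on the polynomial.

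\begin{proof}[Proof of Theorem~\ref{th:roy}]
By invariance we take $\boldsymbol\Sigma_A=\mathbf I$ and $\mathbf B=\mathbf Y\mathbf Y^T$, where the $n$ columns of $\mathbf Y$ are independent $N(0,\diag(\delta))$. Write $\mathbf Y=\mathbf U\mathbf L\mathbf V^T$, where $\mathbf L$ is diagonal of order $s$ and $\mathbf U,\mathbf V$ have orthonormal columns. Let $\tilde{\mathbf A}\sim W_n(m+n-p,\mathbf I)$ be independent of $\mathbf Y$.

Given $\mathbf Y$, both $(\mathbf U^T\mathbf A^{-1}\mathbf U)^{-1}$ and $(\mathbf V^T\tilde{\mathbf A}^{-1}\mathbf V)^{-1}$ have law $W_s(m-p+s,\mathbf I)$ \cite[Theorem 3.2.11]{Muirhead82}. The nonzero eigenvalues of $\mathbf A^{-1}\mathbf Y\mathbf Y^T$ are those of $\mathbf L\mathbf U^T\mathbf A^{-1}\mathbf U\mathbf L$. They therefore have the same joint law as the nonzero eigenvalues of $\tilde{\mathbf A}^{-1}\mathbf Y^T\mathbf Y$. Hence $K(x)$ is distributed as $\nu((1-x)\mathbf Y^T\mathbf Y-x\tilde{\mathbf A})$, that is,
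\[
\E z^{K(x)}=G_n(z;\mathbf Q),\qquad
\mathbf Q=\diag\big((1-x)\delta_1,\dots,(1-x)\delta_p,\,-x\mathbf I_{m+n-p}\big).
\]
Since $K(x)\le s$, we have $\rho_j(\mathbf Q)=0$ for $j>s$. The matrix $\mathbf Q$ increases with each $\delta_i$ and decreases with $x$, so Theorem~\ref{th:inertia} gives \eqref{eq:factor} and both monotonicity statements. Continuity and the limits in $x$ hold because the roots have continuous distributions on $(0,1)$. Finally, $\#\{j:\xi_j>x\}$ has the generating function \eqref{eq:factor} for every $x$, which is the last assertion.
\end{proof}

\section{Zeros of the generating function for a quadratic form on a random subspace}
\label{sec:proof}

By orthogonal invariance, $G_d(z;\mathbf Q)$ depends only on the vector $q$ of eigenvalues of $\mathbf Q$. We write it as $G_d(z;q)$, or simply $G$. It is symmetric in $q$, and unchanged when $q$ is multiplied by a positive number.

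We first derive differential equations and boundary values for $G$. From them we show that the phase of $G$ is monotone in $q$ as long as $G$ has no zeros. We then show that a monotone phase prevents a first zero from appearing while $\arg z<\pi$.

\subsection{Differential equations and boundary values}

Put $D_k=q_k\,\partial/\partial q_k$ and
\begin{equation}\label{eq:L}
\Lop_k=D_k^2+\frac12\sum_{j\ne k}\frac{q_j}{q_k-q_j}(D_k-D_j).
\end{equation}
We apply $\Lop_k$ only to smooth symmetric functions. Where $q_j=q_k$, the term $\frac{q_j}{q_k-q_j}(D_k-D_j)$ stands for its limit, which is $\frac12(D_k-D_j)^2$. The following system is of the type introduced in \cite{Muirhead70}.

\begin{lemma}\label{le:pde}
For every $z$, the function $G$ is real analytic in $q\in\R_*^N$, and
\begin{equation}\label{eq:pde}
\Lop_kG+\tfrac d2\,D_kG=0,\qquad k=1,\dots,N .
\end{equation}
\end{lemma}

\begin{proof}
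Let $\mathbf Q=\diag(q)$ and $\nu=\nu(\mathbf Z\mathbf Q\mathbf Z^T)$. Let the rows of $\mathbf V$ be an orthonormal basis of the row space of $\mathbf Z$, and put $\boldsymbol\Pi=\mathbf V^T\mathbf V$. The span of $d$ independent $N(0,\boldsymbol\Sigma)$ vectors has density $(\det\boldsymbol\Sigma)^{-d/2}\det(\mathbf V\boldsymbol\Sigma^{-1}\mathbf V^T)^{-N/2}$ with respect to the uniform law \cite{Chikuse90}. So, for symmetric $\mathbf S$,
\begin{equation}\label{eq:tilt}
G_d\big(z;e^{t\mathbf S/2}\mathbf Qe^{t\mathbf S/2}\big)
=\E\Big[z^\nu\,e^{-td\tr\mathbf S/2}\det(\mathbf Ve^{-t\mathbf S}\mathbf V^T)^{-N/2}\Big].
\end{equation}
Taking $\mathbf S$ diagonal proves analyticity, since $\mathbf V$ ranges over a compact set. With $\alpha=\frac12(N\tr\boldsymbol\Pi\mathbf S-d\tr\mathbf S)$, the first two derivatives of \eqref{eq:tilt} at $t=0$ are
\[
\E[z^\nu\alpha],\qquad
\E\Big[z^\nu\Big(\alpha^2-\tfrac N2\tr(\boldsymbol\Pi\mathbf S^2-\boldsymbol\Pi\mathbf S\boldsymbol\Pi\mathbf S)\Big)\Big].
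\]
By continuity we may assume that the $q_j$ are distinct. Put $u=\Pi_{kk}$. The choice $\mathbf S=e_ke_k^T$ gives
\begin{equation}\label{eq:diag}
2D_kG=\E[z^\nu(Nu-d)],\qquad
4D_k^2G=\E\big[z^\nu\big((Nu-d)^2-2Nu(1-u)\big)\big].
\end{equation}
For $\mathbf S=e_je_k^T+e_ke_j^T$ only the eigenvalues $q_k,q_j$ move. Their product is constant and their sum is multiplied by $\cosh t$. They therefore become $q_ke^{\tau}$ and $q_je^{-\tau}$, with $\tau=\frac{t^2}2\frac{q_k+q_j}{q_k-q_j}+O(t^4)$, and
\begin{equation}\label{eq:off}
\frac{q_k+q_j}{q_k-q_j}(D_k-D_j)G
=\E\Big[z^\nu\Big(N(N+1)\Pi_{jk}^2+Nu\,\Pi_{jj}-\tfrac N2(\Pi_{jj}+u)\Big)\Big].
\end{equation}
Sum \eqref{eq:off} over $j\ne k$, using $\sum_{j\neq k}\Pi_{jk}^2=u-u^2$ and $\sum_{j\ne k}\Pi_{jj}=d-u$, and add the second identity in \eqref{eq:diag}. The terms in $u^2$ cancel, leaving
\[
4D_k^2G+\sum_{j\ne k}\frac{q_k+q_j}{q_k-q_j}(D_k-D_j)G=(N-2d)D_kG .
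\]
Scale invariance gives $\sum_jD_jG=0$, so $\sum_{j\ne k}(D_k-D_j)G=ND_kG$. Subtracting this identity and dividing by $4$ yields \eqref{eq:pde}.
\end{proof}

We now allow $q\in[-\infty,\infty]^N$, and call an entry \emph{free} if it is finite and nonzero. Let $i_\pm(q)$ be the number of entries equal to $\pm\infty$. Let $j_+(q)$ and $j_-(q)$ be the numbers of positive and negative entries, infinite ones included. On the set
\[
\mathcal Q=\{q:\ i_++i_-\le d\le j_++j_-\}
\]
define
\begin{equation}\label{eq:ext}
G_d(z;q)=z^{i_+}\,G_{d-i_+-i_-}(z;\text{free entries of }q).
\end{equation}

\begin{lemma}\label{le:cont}
The polynomial \eqref{eq:ext} depends continuously on $q\in\mathcal Q$. It contains only powers $z^k$ with $\nulo(q)\le k\le\nuhi(q)$, where
\[
\nulo=\max(i_+,\,d-j_-),\qquad \nuhi=\min(j_+,\,d-i_-).
\]
\end{lemma}

\begin{proof}
Since $\R_*^N$ is dense, it suffices to consider a sequence in $\R_*^N$ tending to $q\in\mathcal Q$. Put $i=i_++i_-$. Write $\mathbf Z\mathbf Q\mathbf Z^T=\mathbf Z_1\mathbf Q_1\mathbf Z_1^T+\mathbf H_0$, where $\mathbf Q_1$ contains the $i$ diverging entries. Choose an invertible $\mathbf T$, depending only on $\mathbf Z_1$, such that $\mathbf T\mathbf Z_1=(\mathbf I_i,\mathbf 0)^T$ and the last $d-i$ rows $\mathbf T_2$ of $\mathbf T$ are orthonormal.

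The upper left block of $\mathbf T\mathbf Z\mathbf Q\mathbf Z^T\mathbf T^T$ is $\mathbf Q_1+O(1)$. It eventually has $i_+$ positive eigenvalues, and its inverse tends to zero. The other blocks are bounded. So the Schur complement converges to $\lim\mathbf T_2\mathbf H_0\mathbf T_2^T=\mathbf Z_2\mathbf Q_2\mathbf Z_2^T$, where $\mathbf Q_2$ contains the free entries of $q$ and $\mathbf Z_2$ is standard Gaussian with $d-i$ rows. There are at least $d-i$ free entries, so this limit is almost surely nonsingular. Additivity of inertia gives continuity. The limit has at most $j_+-i_+$ positive and $j_--i_-$ negative eigenvalues, which gives the range of powers.
\end{proof}

\subsection{Monotonicity of the phase}

The next proof doubles the variables, as in comparison proofs for viscosity solutions \cite{CIL}.

\begin{lemma}\label{le:phase}
Let $1\le d<N$ and $z=Re^{i\varphi}$, with $R>0$ and $0<\varphi<\pi$. Suppose that $G(Re^{i\psi};q)\ne0$ for all $\psi\in[0,\varphi]$ and $q\in\mathcal Q$. Let $\omega(q)$ be the argument of $G(z;q)$ obtained by continuity in $\psi$, starting from $0$ at $\psi=0$. Then, on $\R_*^N$, the function $\omega$ is nondecreasing in each coordinate, and it changes by at most $\varphi$ when a single coordinate is changed.
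\end{lemma}

\begin{proof}
The function $\omega$ is continuous on $\mathcal Q$, symmetric and scale invariant. Regard it as a function of the free entries, the others being fixed, and restrict the sum in \eqref{eq:L} to free entries. Dividing \eqref{eq:pde} by $G$ and taking imaginary parts gives, for every free index $k$,
\begin{equation}\label{eq:phase}
\Lop_k\omega=-\Big(\tfrac12(d-i_+-i_-)+2D_k\log|G|\Big)D_k\omega .
\end{equation}

\smallskip
\emph{Step 1: a compact set of ordered pairs.}
Fix $a\in\{0,\dots,N\}$. Let $\mathcal W$ be the set of vectors
\[
\infty\ge q_1\ge\dots\ge q_a\ge0\ge q_{a+1}\ge\dots\ge q_N\ge-\infty
\]
whose $d$th largest modulus equals $1$. It is a compact subset of $\mathcal Q$. Call $(q',q)\in\mathcal W^2$ an \emph{ordered pair} if at least one of the following holds:
\begin{itemize}
\item[(i)] $q'\le cq$ for some $c\in(0,\infty)$;
\item[(ii)] $\nuhi(q')\le\nulo(q)$.
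\end{itemize}
Observe that (ii) follows from either of the inequalities
\begin{equation}\label{eq:sep}
j_+(q')\le i_+(q),\qquad j_-(q)\le i_-(q').
\end{equation}

The ordered pairs form a closed set. Indeed, in passing to a limit $\nulo$ can only increase and $\nuhi$ can only decrease, so (ii) is preserved. For a convergent sequence satisfying (i), we may assume that the constants tend to some $c\in[0,\infty]$. If $0<c<\infty$, the limit satisfies (i). If $c=0$, then in the limit $q_k<\infty$ forces $q_k'\le0$, which gives the first inequality in \eqref{eq:sep}. If $c=\infty$, then $q_k<0$ forces $q'_k=-\infty$, which gives the second.

Call $q$ \emph{degenerate} if $\nulo(q)=\nuhi(q)$; then $\omega(q)=\varphi\,\nulo(q)$. A nondegenerate point has free entries of both signs. Condition (i) implies $\nulo(q')\le\nulo(q)$ and $\nuhi(q')\le\nuhi(q)$. Hence an ordered pair with a degenerate member always satisfies (ii).

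We claim that $\omega(q')\le\omega(q)$ for every ordered pair. Suppose instead that the maximum of $\omega(q')-\omega(q)$ over ordered pairs is positive.

\smallskip
\emph{Step 2: a strict perturbation.}
Divide $\mathcal W$ into strata according to the values of $i_\pm,j_\pm$. Among the maximizing pairs choose one with the fewest free entries in total, and let $S'\times S$ be the product of strata containing it. The set of maximizing pairs in $S'\times S$ is compact, since a limit point outside $S'\times S$ would be a maximizing pair with fewer free entries. Let $\mathcal K$ be a compact neighborhood of this set in $S'\times S$. By \eqref{eq:phase} there is a constant $C$ such that $|\Lop_k\omega|\le C|D_k\omega|$ at both members of every pair in $\mathcal K$.

On a degenerate stratum put $b=0$. On a nondegenerate stratum put $b=e^{\Lambda\ell}$, with $\Lambda>N^2(N+C)$. Here $\ell$ is the average of $\log|q_j|$ over the positive free entries minus its average over the negative free entries. The function $\ell$ is symmetric and scale invariant, and $1/N\le|D_k\ell|\le1$. Only entries $q_j$ of sign opposite to $q_k$ contribute to $\Lop_k\ell$, and for them $|q_j/(q_k-q_j)|\le1$. So $|\Lop_k\ell|\le N$, and
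\[
\Lop_kb=\Lambda b\,\big(\Lambda(D_k\ell)^2+\Lop_k\ell\big)>C\Lambda b\ge C|D_kb| .
\]
For $\varepsilon>0$ let $f_+=\omega+\varepsilon b$ on $S'$ and $f_-=\omega-\varepsilon b$ on $S$. If $D_kf_\pm=0$, then $|\Lop_k\omega|\le C\varepsilon|D_kb|$. Therefore, at nondegenerate members of pairs in $\mathcal K$,
\begin{equation}\label{eq:strict}
D_kf_+=0\ \Rightarrow\ \Lop_kf_+>0,\qquad D_kf_-=0\ \Rightarrow\ \Lop_kf_-<0 .
\end{equation}

For small $\varepsilon$, the maximum of $f_+(q')-f_-(q)$ over the ordered pairs in $\mathcal K$ is attained in the interior of $\mathcal K$ relative to $S'\times S$, at a pair with $\omega(q')>\omega(q)$. From now on $(q',q)$ denotes this pair. When we perturb its free entries we may ignore the sorting and the normalization in the definition of $\mathcal W$. This is because $f_\pm$ are symmetric and scale invariant, and sorting two vectors preserves an inequality between them.

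\smallskip
\emph{Step 3: the contradiction.}
Suppose first that (ii) holds. Then every pair in $S'\times S$ is ordered. The two points are not both degenerate, since that would give $\omega(q')\le\omega(q)$. If $q'$ is nondegenerate, it is an unconstrained local maximum of $f_+$. All first derivatives then vanish and $\Lop_kf_+\le0$, contrary to \eqref{eq:strict}. If $q$ is nondegenerate, the same argument applies to the local minimum of $f_-$.

So (ii) fails, (i) holds, and both points are nondegenerate. After rescaling $q$ we have $q'\le q$, and $q'\ne q$. Call $j$ \emph{tied} if $q'_j=q_j$ and this entry is free. A free entry that is not tied can be moved in both directions, so the corresponding derivative of $f_+$ or $f_-$ vanishes. For a tied index we can move both entries together, or lower $q'_j$ alone. Thus
\[
\lambda_j:=\frac{\partial f_+}{\partial q_j}(q')=\frac{\partial f_-}{\partial q_j}(q)\ge0 .
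\]
Define
\[
h(t)=\sum_{j\text{ tied},\ \lambda_j>0}\frac{\lambda_jq_j^2}{t-q_j}.
\]
Then $h(\pm\infty)=0$. Also $h(0)=-\sum_j\lambda_jq_j=0$, by the scale invariance of $f_-$.

Choose $k$ with $q'_k<q_k$. At least one of these two entries is free. Otherwise $(q'_k,q_k)$ would be $(0,\infty)$ or $(-\infty,0)$, and since the vectors are sorted, one of the inequalities \eqref{eq:sep} would hold.

The function $h$ has no pole in $[q'_k,q_k]$. Indeed, a tied index $j<k$ has $q_j\ge q_k$, and a tied index $j>k$ has $q_j=q'_j\le q'_k$. If $q_j$ equals $q_k$ or $q'_k$, then by symmetry $\lambda_j$ equals the derivative with respect to that untied entry, which is zero. Between poles $h$ is nonincreasing, so
\begin{equation}\label{eq:h}
h(q'_k)\ge h(q_k).
\end{equation}

Suppose that $q'_k$ is free. Then $D_kf_+=0$ and $D_k^2f_+\le0$ at $q'$. If $q'_j=q'_k$ for some $j\ne k$, replace these entries by $q'_je^{-t}$ and $q'_ke^{t}$, with the sign of $t$ chosen so that $q'_j$ decreases. For small $|t|$ this preserves $q'\le q$. The first derivative in $t$ vanishes by symmetry, so $(D_k-D_j)^2f_+\le0$. The remaining terms of \eqref{eq:L} add up to $-\frac12h(q'_k)$. With \eqref{eq:strict} we obtain
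\[
0<\Lop_kf_+(q')\le-\tfrac12h(q'_k).
\]
If $q_k$ is free, the same reasoning, now raising $q_j$, gives
\[
0>\Lop_kf_-(q)\ge-\tfrac12h(q_k).
\]
At an endpoint that is not free, $h$ vanishes. In every case $h(q'_k)\le0\le h(q_k)$, with at least one strict inequality. This contradicts \eqref{eq:h} and proves the claim of Step 1.

\smallskip
\emph{Step 4: conclusion.}
Fix all coordinates but $q_k$ in $\R_*$. By the claim, $\omega$ is nondecreasing in $q_k$ on each half-line. Since $1\le d<N$, the points with $q_k=0$ or $q_k=\pm\infty$ belong to $\mathcal Q$. By continuity, $\omega$ is nondecreasing on all of $[-\infty,\infty]$. By \eqref{eq:ext}, its values at $+\infty$ and $-\infty$ differ by exactly $\varphi$.
\end{proof}

\subsection{Exclusion of a first zero}

For $0<\varphi<\pi$, we say that a complex function $g$ on $\R^r$ has property $(\mathrm S_\varphi)$ if
\[
\operatorname{Re}\big(g(t)\overline{g(t')}\big)\ge\cos\varphi\;|g(t)|\,|g(t')|
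\]
whenever $t$ and $t'$ differ in one coordinate. This property is preserved by pointwise limits, by dilations of the variable, by multiplication by constants, and by fixing some of the coordinates.

\begin{lemma}\label{le:liouville}
Let $P\not\equiv0$ be a symmetric complex polynomial on $\R^r$, homogeneous of degree $e\ge1$, such that
\begin{equation}\label{eq:flat}
\partial_k^2P+\frac12\sum_{j\ne k}\frac{\partial_kP-\partial_jP}{t_k-t_j}=0,\qquad k=1,\dots,r .
\end{equation}
Then $P$ does not have property $(\mathrm S_\varphi)$ for any $\varphi\in(0,\pi)$.
\end{lemma}

\begin{proof}
Let $\sigma_{jk}$ exchange $t_j$ and $t_k$. The Dunkl operators
\[
T_k=\partial_k+\frac12\sum_{j\ne k}\frac{1-\sigma_{jk}}{t_k-t_j}
\]
commute \cite{Dunkl}, and \eqref{eq:flat} says that $T_k^2P=0$. We have
\[
\sum_kt_kT_k=\sum_kt_k\partial_k+\frac12\sum_{j<k}(1-\sigma_{jk}).
\]
On homogeneous polynomials of positive degree, this operator is positive definite in the basis of monomials. By induction on the degree, $P$ is therefore determined by the numbers $T_{k_1}\cdots T_{k_e}P$. These vanish when an index is repeated, and the others are all equal by symmetry. So the symmetric solutions of degree $e$ form a space of dimension at most one. Since $\overline P$ is also a solution, we may assume that $P$ is real.

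Suppose that $P$ has property $(\mathrm S_\varphi)$. As $\cos\varphi>-1$, we get $P(t)P(t')\ge0$ when $t,t'$ differ in one coordinate. Two generic points can be joined by changing one coordinate at a time, with $P\neq0$ at every intermediate vertex. So $P$ does not change sign. On the other hand, the sum of the equations \eqref{eq:flat} is $\operatorname{div}(w\nabla P)=0$, where $w=\prod_{j<k}|t_j-t_k|$. Integration by parts gives
\[
0=\int\operatorname{div}(w\nabla P)\,\exp(-|t|^2/2)\,dt=e\int P\,w\,\exp(-|t|^2/2)\,dt,
\]
which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inertia}]
We first show, by induction on $N$, that $G_d(z;q)\ne0$ for $\operatorname{Im}z>0$, $0\le d\le N$ and $q\in\R_*^N$. For $d=0$ and $d=N$ the polynomial is a monomial. So let $1\le d<N$, and suppose that there is a zero of modulus $R$ in the upper half-plane.

Points of $\mathcal Q$ with $d$ infinite entries give monomials. All other points can be rescaled into the compact set where the $d$th largest modulus is $1$. Since $G(R;q)>0$, there is a smallest $\varphi\in(0,\pi)$ such that $G(Re^{i\varphi};q^0)=0$ for some $q^0\in\mathcal Q$. By \eqref{eq:ext} and the induction hypothesis, all entries of $q^0$ are free. Put
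\[
g(t)=G\big(Re^{i\varphi};\,q_1^0e^{t_1},\dots,q_N^0e^{t_N}\big),\qquad t\in\R^N .
\]
Lemma~\ref{le:phase} applies at every angle smaller than $\varphi$. Passing to the limit, we see that $g$ has property $(\mathrm S_\varphi)$.

The function $g$ is analytic and $g(0)=0$. It is not identically zero, since it tends to a power of $Re^{i\varphi}$ when $t_1,\dots,t_d\to\infty$. Let $P_0(t)=\lim_{\eta\downarrow0}\eta^{-e_0}g(\eta t)$ be its first nonzero homogeneous Taylor term, of degree $e_0\ge1$. It also has property $(\mathrm S_\varphi)$.

Group the indices into classes according to the value of $q_k^0$. Then $P_0$ is symmetric within each class. Evaluate \eqref{eq:pde} at $\eta t$, multiply by $\eta^{2-e_0}$, and let $\eta\downarrow0$. The coefficient $q_j/(q_k-q_j)$ equals $1/(e^{\eta(t_k-t_j)}-1)$ within a class, and stays bounded between classes. So $P_0$ satisfies \eqref{eq:flat} in the variables of each class separately.

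Choose a class on whose variables $P_0$ depends. Fix the other variables so that the resulting polynomial is not constant, and let $P$ be its homogeneous part of highest degree. Then $P$ is symmetric and satisfies \eqref{eq:flat}. It is a limit of rescaled dilations, so it has property $(\mathrm S_\varphi)$. This contradicts Lemma~\ref{le:liouville} and completes the induction.

Thus, for nonsingular $\mathbf Q$, the polynomial $G_d(\cdot;\mathbf Q)$ has only real zeros. Its coefficients are nonnegative with sum $1$, so it has the form \eqref{eq:factorQ}. For $z=Re^{i\varphi}$ with $0<\varphi<\pi$, its phase is
\begin{equation}\label{eq:omega}
\omega(\mathbf Q)=\sum_{j=1}^d\arg\big(1-\rho_j(\mathbf Q)+\rho_j(\mathbf Q)z\big),
\end{equation}
where each term lies in $[0,\varphi]$. The hypothesis of Lemma~\ref{le:phase} now holds for every such $z$.

Let $\mathbf Q\le\tilde{\mathbf Q}$ be nonsingular, with eigenvalues $q\le\tilde q$ in decreasing order. If the difference has rank one, interlacing gives $\tilde q\le(\tilde q_1,q_1,\dots,q_{N-1})$. Up to a permutation, the last vector differs from $q$ in one coordinate. So Lemma~\ref{le:phase} yields
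\begin{equation}\label{eq:sector}
\omega(\mathbf Q)\le\omega(\tilde{\mathbf Q}),\qquad\text{and}\qquad
\omega(\tilde{\mathbf Q})\le\omega(\mathbf Q)+\varphi\ \text{ in the rank-one case.}
\end{equation}
For $d=N$ these inequalities are immediate, since $\omega(\mathbf Q)=\varphi\,\nu(\mathbf Q)$. Both \eqref{eq:factorQ} and \eqref{eq:sector} extend to singular matrices, because $\nu(\mathbf Z(\mathbf Q-\eta\mathbf I)\mathbf Z^T)\to\nu(\mathbf Z\mathbf Q\mathbf Z^T)$ as $\eta\downarrow0$.

Finally, take $y\in(0,1)$ different from all $\rho_j(\mathbf Q)$ and $\rho_j(\tilde{\mathbf Q})$, and let $z\to1-1/y$ from above. Then \eqref{eq:omega} tends to $\pi\,\#\{j:\rho_j(\mathbf Q)>y\}$. By \eqref{eq:sector}, this count does not decrease from $\mathbf Q$ to $\tilde{\mathbf Q}$, and in the rank-one case it increases by at most one. These are the stated inequalities between the $\rho_j$.
\end{proof}

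\section{Bounds and approximations}

By Theorem~\ref{th:roy}, every inequality for sums of independent Bernoulli variables applies to the roots in the non-null case. Write $\mu=\E K(x)$ and $\sigma^2=\operatorname{Var}K(x)$, and let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{co:bounds}
Under the assumptions of Theorem~\ref{th:roy}, the following hold for $0<x<1$ and $1\le k\le s$.
\begin{itemize}
\item[(a)] $1-e^{-\mu}\le\Pr\{\Theta_1>x\}\le\mu$, and
\[
\Pr\{\Theta_k>x\}\le\frac{\mu^k}{k!}\le\frac{\big(-\log\Pr\{\Theta_1\le x\}\big)^k}{k!}.
\]
\item[(b)] With $c_0$ the absolute constant of the Berry--Esseen theorem,
\[
\Big|\Pr\{\Theta_k\le x\}-\Phi\Big(\frac{k-1-\mu}{\sigma}\Big)\Big|\le\frac{c_0}{\sigma}.
\]
\item[(c)] The sequence $\Pr\{K(x)=j\}/\binom sj$, $j=0,\dots,s$, is log-concave.
\item[(d)] The ratio $\Pr\{K(x)=k\}/\Pr\{K(x)=k-1\}$ is nondecreasing in each $\delta_i$ and nonincreasing in $x$.
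\end{itemize}
\end{corollary}

\begin{proof}
Both $K(x)=0$ and $K(x)=s$ have positive probability, so $0<\rho_j<1$. Let $e_k$ denote the elementary symmetric polynomials. Part (a) follows from $\Pr\{\Theta_1\le x\}=\prod_j(1-\rho_j)\le e^{-\mu}$ and from the union bound $\Pr\{K(x)\ge k\}\le e_k(\rho)\le\mu^k/k!$. Part (b) holds because the third absolute central moment of a Bernoulli variable is at most its variance. Part (c) is Newton's inequality.

The ratio in (d) is $e_k(o)/e_{k-1}(o)$, with $o_j=\rho_j/(1-\rho_j)$. Its derivative in $o_j$ has the sign of $e_{k-1}^2-e_ke_{k-2}$, evaluated at the remaining variables. This is nonnegative by Newton's inequality, so (d) follows from the monotonicity of the $\rho_j$.
\end{proof}

By (a), the expected number of significant roots determines the power of Roy's test to within $\mu^2/2$, whatever the covariances. Conversely, the power bounds the tails of all the other roots. By (b), $K(x)$ is asymptotically normal along any sequence of dimensions, covariances and thresholds for which its variance diverges. No limiting population spectrum is needed. Part (d) says that $K(x)$ has a monotone likelihood ratio in each population root. This strengthens, for the count, the stochastic monotonicity of Anderson and Das Gupta \cite{ADG}.

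Two other standard models are limits of the one above.

\begin{corollary}
Let $\mathbf H$ be either a $W_p(n,\boldsymbol\Sigma)$ matrix with $\boldsymbol\Sigma$ positive definite, or a fixed real symmetric matrix $\mathbf M$ plus a matrix from the Gaussian orthogonal ensemble. The number of eigenvalues of $\mathbf H$ above a threshold, taken positive in the Wishart case, is distributed as a sum of independent Bernoulli variables. Their ordered parameters are nonincreasing in the threshold, and nondecreasing in the eigenvalues of $\boldsymbol\Sigma$ or $\mathbf M$.
\end{corollary}

\begin{proof}
Take $\boldsymbol\Sigma_A=\mathbf I$ and $\boldsymbol\Sigma_B=\boldsymbol\Sigma$, and let $m\to\infty$. Then $m\Theta_i/(1-\Theta_i)$ converges to the $i$th eigenvalue of $\mathbf B$. Next take $\boldsymbol\Sigma=\mathbf I+\mathbf M/\sqrt n$ and let $n\to\infty$. Then $(\mathbf B-n\mathbf I)/\sqrt n$ converges in distribution to the second model. In both limits the threshold is almost surely not an eigenvalue. So the generating polynomials converge, and with them the parameters $\rho_j$.
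\end{proof}

\section{Remarks for noncentral and complex matrices}
\label{sec:remarks}

The rank-one inequality in Theorem~\ref{th:inertia} allows one row of the data to have an arbitrary distribution.

\begin{theorem}\label{th:row}
Let $1\le d\le N$ and let $\mathbf Q$ be real symmetric. Let $\mathbf Z$ be a $d\times N$ matrix whose first row $y^T$ satisfies $y^T\mathbf Qy\ne0$ almost surely, and whose other rows form a standard Gaussian matrix independent of $y$. Then $\nu(\mathbf Z\mathbf Q\mathbf Z^T)$ is distributed as a sum of independent Bernoulli variables.
\end{theorem}

\begin{proof}
We may assume $d\ge2$. Put $\gamma=y^T\mathbf Qy$ and $\mathbf Q_y=\mathbf Q-\mathbf Qyy^T\mathbf Q/\gamma$. Taking the Schur complement of the first entry shows that the generating function, given $y$, is
\[
z^{\mathbf 1\{\gamma>0\}}\,G_{d-1}(z;\mathbf Q_y).
\]
Let $\arg z=\varphi\in(0,\pi)$, and let $\omega_0$ be the phase of $G_{d-1}(z;\mathbf Q)$. By \eqref{eq:sector}, the phase of $G_{d-1}(z;\mathbf Q_y)$ lies in $[\omega_0,\omega_0+\varphi]$ if $\gamma<0$, and in $[\omega_0-\varphi,\omega_0]$ if $\gamma>0$. In both cases the conditional generating function is nonzero, with argument in $[\omega_0,\omega_0+\varphi]$. This sector has opening less than $\pi$, so the average over $y$ is nonzero. Hence all zeros are real.
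\end{proof}

Consider fixed-effects MANOVA, where $\mathbf A=\mathbf X\mathbf X^T$ is central, $\mathbf B=\mathbf Y\mathbf Y^T$ has the same covariance, and $\E\mathbf Y$ has rank one. After whitening and a rotation, only the first row of $\mathbf Z=(\mathbf Y,\mathbf X)$ has nonzero mean. Theorem~\ref{th:row} applies with $\mathbf Q=\diag((1-x)\mathbf I_n,-x\mathbf I_m)$. So \eqref{eq:factor} and parts (a)--(c) of Corollary~\ref{co:bounds} hold at each threshold. We do not prove monotonicity of the $\rho_j$ in this model. Whether \eqref{eq:factor} holds for a mean of arbitrary rank is left open.

For complex Gaussian data and Hermitian $\mathbf Q$, both exponents of the density in \eqref{eq:tilt} are doubled. In \eqref{eq:off} one adds the contributions of the two Hermitian directions $e_je_k^T+e_ke_j^T$ and $i(e_je_k^T-e_ke_j^T)$. The same cancellation gives
\[
D_k^2G+\sum_{j\ne k}\frac{q_j}{q_k-q_j}(D_k-D_j)G+d\,D_kG=0 .
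\]
The proof of Lemma~\ref{le:phase} needs only that the coefficient of the sum be positive. Lemma~\ref{le:liouville} holds with $1$ in place of $\frac12$ and $w^2$ in place of $w$, and the Wishart reduction is unchanged. Theorems~\ref{th:roy}--\ref{th:row} are therefore also valid in the complex case.

\end{document}
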